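# A BISECTION PROOF OF TUY'S TOPOLOGICAL MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

It has been known since Wu [16] that connectedness can take the place of convexity in minimax theory. Hoàng Tụy [4, Theorem 6] obtained a general result of this kind. It concerns a function $F(x,y)$ which is upper semi-continuous in $y$ on a compact space, and either lower or upper semi-continuous in $x$. Its level sets must satisfy a condition along paths, at a sequence of levels tending to $\inf\sup F$ from below (strictly from below in the lower semi-continuous case). The proof in [4] combines a partition of a path, a covering argument, an induction and a passage to the limit.

The purpose of this note is to replace these steps by a minimal counterexample and one construction. Tuy's condition says that the level set at an intermediate point of a path lies in the level set at one of the two ends. This is a rule for bisecting an interval. Bisection produces two decreasing sequences of compact sets, from which either semi-continuity assumption gives a contradiction at once. Only the definition of compactness and the principle of nested intervals are needed.

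In section 1 we state Tuy's theorem and prove it in full. In section 2 we observe that, when the levels stay strictly below $\inf\sup F$, the same proof allows the kind of semi-continuity to vary with the point $x$. In section 3 we check the path condition for quasiconvex-quasiconcave functions and so recover Sion's theorem.

## 1. THE MINIMAX THEOREM AND ITS PROOF BY BISECTION

Let $C$, $D$ be non-empty topological spaces (the Hausdorff axiom, assumed in [4], is not needed), and let $F$ be a real function on $C\times D$. Put

$$\gamma=\inf_{x\in C}\ \sup_{y\in D}F(x,y).$$

For $S\subset C$ and real $\alpha$, put

$$D_\alpha(S)=\{y\in D:\ F(x,y)\geqslant\alpha\ \text{ for all } x\in S\}.$$

We abbreviate $D_\alpha(\{x\})$ to $D_\alpha(x)$, and $D_\alpha(T\cup\{x\})$ to $D_\alpha(T,x)$.

Following [4], we say that $F$ has *property* $(P_\alpha)$ if the following holds. Whenever $T\subset C$ is finite, $a,b\in C$, and the sets $D_\alpha(T,a)$, $D_\alpha(T,b)$ have disjoint closures, there is a continuous $u:[0,1]\to C$ with $u(0)=a$, $u(1)=b$ such that the sets $K(s)=D_\alpha(T,u(s))$ satisfy

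$$K(r)\subset K(s)\quad\text{or}\quad K(r)\subset K(t)\qquad(0\leqslant s\leqslant r\leqslant t\leqslant 1).\tag{1.1}$$

The set $T$ may be empty, as it is in the first step of Tuy's own proof.

**THEOREM 1** (Tuy [4, Theorem 6]): *Assume that:*

*1) $D$ is compact;*

*2) $F$ has property $(P_{\alpha_n})$ for every term of some non-decreasing real sequence $\alpha_n\to\gamma$;*

*3) $F(x,\cdot)$ is upper semi-continuous for every $x\in C$.*

*Assume also one of the following:*

*a) $\alpha_n<\gamma$ for all $n$, and $F(\cdot,y)$ is lower semi-continuous for every $y\in D$;*

*b) $F(\cdot,y)$ is upper semi-continuous for every $y\in D$.*

*Then*

$$\inf_{x\in C}\ \sup_{y\in D}F(x,y)=\sup_{y\in D}\ \inf_{x\in C}F(x,y).\tag{1.2}$$

*Proof.* By 1) and 3), all the sets $D_\alpha(S)$ are closed and compact, and each $F(x,\cdot)$ attains its maximum. With 2), this shows that $\gamma$ is finite and that every $D_\gamma(x)$ is non-empty. The inequality $\geqslant$ in (1.2) always holds, so it suffices to prove $D_\gamma(C)\neq\varnothing$. Suppose that $D_\gamma(C)=\varnothing$.

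I. By compactness, $D_\gamma(S)=\varnothing$ for some finite $S\subset C$. Take such an $S$ with the fewest elements. It contains two distinct points $a,b$, and for $T=S\smallsetminus\{a,b\}$ minimality gives

$$D_\gamma(T,x)\neq\varnothing\qquad\text{for every } x\in C.\tag{1.3}$$

The compact closed sets $D_{\alpha_n}(S)$ decrease to $D_\gamma(S)=\varnothing$, so $D_\alpha(S)=\varnothing$ for some $\alpha=\alpha_n\leqslant\gamma$. Thus $(P_\alpha)$ applies to $T,a,b$. It gives a path $u$ and sets $K(s)=D_\alpha(T,u(s))$ which satisfy (1.1), are non-empty by (1.3), and have

$$K(0)\cap K(1)=\varnothing.\tag{1.4}$$

II. Bisect $[s_0,t_0]=[0,1]$ repeatedly. By (1.1), the set $K$ at the midpoint of $[s_j,t_j]$ is contained in the set $K$ at one of the endpoints. Move that endpoint to the midpoint to obtain $[s_{j+1},t_{j+1}]$. Then $s_j$ and $t_j$ converge to the same point $c$, and

$$K(0)\supset K(s_1)\supset K(s_2)\supset\cdots,\qquad K(1)\supset K(t_1)\supset K(t_2)\supset\cdots.$$

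In case a), take $y\in D_\gamma(T,u(c))$, which exists by (1.3). Then $y\in D_\alpha(T)$ and $F(u(c),y)>\alpha$. By lower semi-continuity, $y\in K(s_j)\cap K(t_j)$ for large $j$. This contradicts (1.4).

In case b), compactness gives points $p\in\bigcap_jK(s_j)$ and $q\in\bigcap_jK(t_j)$. Both lie in $D_\alpha(T)$, and upper semi-continuity gives $F(u(c),p)\geqslant\alpha$ and $F(u(c),q)\geqslant\alpha$. So $K(c)$ meets both $K(0)$ and $K(1)$. By (1.1) it is contained in one of them, which again contradicts (1.4). ∎

*Remark 1.* The reduction to two disjoint level sets joined by a path is due to Wu [16] and Tuy [3], [4]. The use of the gap $\alpha<\gamma$ in case a) is also taken from [4]. Exploiting the monotonicity and compactness of level sets along a segment belongs, to our knowledge, to the level set method of Joó [5]. That method was carried over to interval spaces by Stachó [14], Komornik [10] and Kindler and Trost [7]. Other minimax theorems based on connectedness are in [2], [11], [12], and repeated halving is familiar from theorems with midpoint hypotheses, such as Terkelsen's [15]. We claim none of these ingredients. What is offered here is their arrangement, in which one bisection, applied to a minimal counterexample at the level $\gamma$ itself, settles both cases of Tuy's theorem.

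*Remark 2.* The following parts of the proof in [4] have disappeared.

- The interval $[0,1]$ is not partitioned into two sets whose common boundary has to be examined.
- Case b) in [4] needs neighbourhoods in both variables and a finite subcover. Here it needs only the two points $p,q$.
- The induction in [4] replaces $D$ by $D_{\alpha_n}(x)$ and requires the hypotheses for the restricted function. This involves intersections of level sets at two different levels, whereas $(P_\alpha)$ speaks of one level at a time. Here $D$ is never changed and $(P_\alpha)$ is invoked once.
- No cluster point of approximate solutions is taken at the end.

The short proofs of Sion's theorem by Komiya [9], Kindler [6] and Frenk and Kassay [1] concern the convex form of case a). Komiya's argument, recently adapted to Hadamard spaces by Kohsaka [8], also partitions a segment into two sets, proves them closed, and then runs an induction over smaller compact sets. We know of no simpler proof of Theorem 1 than the one above, although our step-by-step comparison is confined to [4] and to Komiya's argument as set out in [8].

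## 2. A POINTWISE FORM OF THE SEMI-CONTINUITY ASSUMPTION

Since the bisection is the same in both cases, the choice between them can be postponed until its limit point is known.

**THEOREM 2:** *Assume 1), 2), 3) of Theorem 1, with $\alpha_n<\gamma$ for all $n$. Assume that for each $x_0\in C$, either all the functions $F(\cdot,y)$, $y\in D$, are lower semi-continuous at $x_0$, or all of them are upper semi-continuous at $x_0$. Then (1.2) holds.*

*Proof.* In the proof of Theorem 1, the point $c$ is constructed without any semi-continuity in $x$. After that, semi-continuity in $x$ is used only at $x_0=u(c)$. Apply the argument of case a) or of case b), according to the alternative which holds at this point. ∎

*Example.* The alternative may depend on $x_0$, but it cannot be allowed to depend on $y$. Let $C=[0,1]$ and let $D=\{0,1\}$ be discrete. Let $F(\cdot,0)$ and $F(\cdot,1)$ be the indicator functions of $[0,\frac12]$ and $(\frac12,1]$. The first is upper and the second is lower semi-continuous. For $0<\alpha\leqslant1$, along an affine path the set $K(s)$ changes its value at most once, so $(P_\alpha)$ holds. Yet the two sides of (1.2) are $1$ and $0$.

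## 3. SION'S THEOREM AS A COROLLARY

Tuy notes in [4] that the usual convexity assumptions imply $(P_\alpha)$. We include the short verification, so that the proof of the classical case is complete as well. The lower semi-continuous alternative below is Sion's theorem [13].

**COROLLARY:** *Let $C$, $D$ be non-empty convex subsets of real linear topological spaces, with $D$ compact. Let the real function $F$ be quasiconcave and upper semi-continuous in $y$, and quasiconvex in $x$. If the functions $F(\cdot,y)$ are all lower semi-continuous, or all upper semi-continuous, then (1.2) holds.*

*Proof.* If $\gamma=-\infty$ there is nothing to prove. Otherwise $\gamma$ is finite, and by Theorem 1 with $\alpha_n=\gamma-1/n$ it suffices to check $(P_\alpha)$ for every real $\alpha$.

Given $T,a,b$ as in that property, put $u(s)=(1-s)a+sb$. The sets $K(s)$ are convex and closed in $D$, and $K(0)\cap K(1)=\varnothing$. Quasiconvexity in $x$ gives

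$$K(r)\subset K(s)\cup K(t)\qquad(0\leqslant s\leqslant r\leqslant t\leqslant1).\tag{3.1}$$

In particular the connected set $K(r)$ lies in $K(0)\cup K(1)$, so it misses one of these two disjoint closed sets. If it misses $K(1)$, then (3.1) for $s\leqslant r\leqslant1$ gives $K(r)\subset K(s)$. If it misses $K(0)$, then (3.1) for $0\leqslant r\leqslant t$ gives $K(r)\subset K(t)$. This proves (1.1). ∎
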